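# On the Number of Equally Spaced Subsets in Block-iterative Emission Tomography: A Two-thirds Law and the Effect of Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

OS-EM and RAMLA are often run on $N$ subsets of equally spaced views, taken in sequential order, in the expectation that one cycle is worth $N$ EM iterations. We determine when this is so for worst-case local convergence, with exact data from $m$ parallel views of a strictly positive $C^2$ image on a disc. Up to constants, OS-EM achieves the $N$-fold acceleration in every order if $N\le m^{2/3}$. In sequential order, no choice of $N$ and no constant relaxation accelerates EM by more than a multiple of $m^{2/3}$. For a uniform disc we find the exact asymptotic rate in the critical range, which is best at $N\sim(\pi m)^{2/3}$. A restarted geometric relaxation rule removes the barrier: in any order, it halves the error within $O(m/N+\log^2 2N)$ cycles. In sequential order every rule needs at least a multiple of $m/N+\log N$ cycles.

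## 1. Introduction

### 1.1. Block-iterative reconstruction

The EM algorithm for emission tomography is simple but slow. OS-EM [7] and its relaxed counterpart RAMLA [1] update the image after each of $N$ subsets of the data, so that $N$ updates cost about as much as one EM iteration. The user must choose the subsets, their order and the relaxation parameters. The convergence theorems for RAMLA [1], [4], [5] do not say how these choices affect the speed.

### 1.2. Equally spaced subsets

Helou Neto and De Pierro [4] compare the two algorithms on subsets of equally spaced views. They process the subsets in sequential order, since experience indicates that such subsets are not very sensitive to ordering. They set aside the problem of how many subsets to take, and find that more subsets call for faster decreasing relaxation.

This suggests a question. *Up to what number of equally spaced subsets is the order harmless and, beyond that number, can relaxation do the work of a good order?*

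We answer it for local convergence with exact data and a smooth positive phantom. With $m$ views, the threshold is of order $m^{2/3}$. No constant relaxation parameter raises the acceleration of the sequential order above this level. A variable one restores the full acceleration, up to an additive $O(\log^2 2N)$ cycles. Thus relaxation has a role even when there is no noise and no limit cycle.

### 1.3. Earlier work on ordering

The closest work concerns Kaczmarz's method with one view at a time. Hamaker and Solmon [2] reduced it, for the unweighted disc, to finite-dimensional blocks of polynomials. Natterer [9, Chapter V] studied these blocks numerically. He observed that the sequential order is slow on low frequencies, and that either a small relaxation parameter or a scrambled order helps. Herman and Meyer [6] made similar recommendations for emission data. Hansen and Hochstenbach [3] give a recent spectral study. The number of subsets is usually chosen by rules of thumb, such as a minimum number of views per subset [10].

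For general linear systems, Oswald [11] and Oswald and Zhou [12] give bounds valid in every order; see also [15]. The bounds in [11], [12] depend on the condition number of the Gram operator. Here that number is of order $m$, so they promise no gain over EM. The slowness of projecting onto slowly turning lines is illustrated by a planar example in [12].

We borrow the polynomial decomposition from [2], [8], the splitting argument of subspace correction theory from [14], and the dyadic treatment of triangular sums from [11]. Geometric cycles of parameters go back to alternating direction methods [13]. To our knowledge the exponent $2/3$, the constant $\pi^{2/3}$ and the bounds for variable relaxation are new. For a nonuniform phantom the polynomial blocks are not invariant, and our lower bound rests on a trace estimate instead.

### 1.4. Organization of the paper

Section 2 describes the model and section 3 the algorithms. Section 4 defines the figure of merit and compares the choices of subsets and relaxation. All proofs are in section 5, and section 6 has the concluding remarks.

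## 2. The reconstruction problem

Images are functions on the closed unit disc $B$. For a direction $\theta$, taken modulo $\pi$, let $A_\theta x(s)$ be the integral of the image $x$ over the chord $u\cdot\theta=s$. The data are the $m$ views
$$b_\theta=A_\theta p,\qquad \theta=\pi i/m,\quad i=1,\dots,m,$$
of a phantom $p>0$. The maximum likelihood images are the nonnegative ones that reproduce these data.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(B,du/\pi)$. A subscript $p$ indicates the additional weight $p$. Let $\mathcal R_\theta$ be the space of square integrable functions of $u\cdot\theta$. The $\langle\cdot,\cdot\rangle_p$-orthogonal projection onto it is
$$E_\theta h(u)=\frac{A_\theta(ph)}{A_\theta p}(u\cdot\theta).$$
Let $V$ be the sum of the $m$ spaces $\mathcal R_\theta$, which is closed by proposition 2. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_p$-orthogonal projection onto $V$. For $x=p(1+h)$ put
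$$\operatorname{err}(x):=\|\Pi h\|_p .$$
This is the distance in $L^2(1/p)$ from $x$ to the functions that reproduce the data. It ignores the part of the error that the scanner cannot see.

## 3. The algorithms

### 3.1. RAMLA

Let $m=Nq$. The subsets are those of [4]:
$$\mathcal N_l=\{\pi(l+jN)/m:\ 0\le j<q\},\qquad l=1,\dots,N,\qquad \mathcal N_0:=\mathcal N_N .$$
A cycle visits each subset once. In *sequential order* every cycle visits $\mathcal N_1,\dots,\mathcal N_N$ in turn. By *any order* we mean an arbitrary permutation, which may change from cycle to cycle.

In cycle $k=0,1,\dots$, with $0<\lambda_k\le1$ and $\omega_k:=\lambda_k/q$, the subiteration for $\mathcal N_l$ is
$$x^+(u)=x(u)\Big[1+\omega_k\sum_{\theta\in\mathcal N_l}\Big(\frac{b_\theta}{A_\theta x}(u\cdot\theta)-1\Big)\Big].\tag{1}$$
We write $x^{(k)}$ for the image after $k$ cycles.

### 3.2. OS-EM and EM

Every view has the same sensitivity. Hence (1) is OS-EM when $\lambda_k\equiv1$, and it is EM when, in addition, $N=1$.

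## 4. Comparison

### 4.1. The imaging task

We measure the worst error reduction that the nonlinear iteration (1) achieves near the phantom:
$$\rho_k:=\lim_{\epsilon\to0}\ \sup\left\{\frac{\operatorname{err}(x^{(k)})}{\operatorname{err}(x^{(0)})}:\ \Big|\frac{x^{(0)}}p-1\Big|\le\epsilon,\ \operatorname{err}(x^{(0)})>0\right\}.$$
The figure of merit is the number of cycles needed to halve the error,
$$K_{1/2}:=\min\{k:\rho_k\le1/2\}.$$
Throughout, $c$ and $C$ are positive constants that depend only on $p$, and $\asymp$ means equality up to such constants.

### 4.2. Subsets

For a strictly positive $C^2$ phantom, theorem 1 gives the following.

| Algorithm | Order | $K_{1/2}$ |
|---|---|---|
| EM | | $\asymp m$ |
| OS-EM, $N\le m^{2/3}$ | any | $\asymp m/N$ |
| any $N$, any constant $\lambda$ | sequential | $\ge c\,m^{1/3}$ |
| OS-EM, $N\ge m^{2/3}$, uniform $p$ | sequential | $\asymp N^2/m$ |

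In particular, on a uniform disc, sequential OS-EM with one view per subset is no faster than EM, up to a constant.

For the uniform disc and $N\asymp m^{2/3}$, theorem 3 shows that the asymptotic rate of sequential OS-EM is
$$(1+o(1))\min\{N,\ \pi^2m^2/N^2\}$$
times that of EM. The peak is at $N\sim(\pi m)^{2/3}$. For the 384 and 120 views of [4] this expression is about 113 and 52. These figures are only indicative, since the formula is asymptotic.

### 4.3. Relaxation parameters

Let $\ell:=1+\lceil\log_2N\rceil$ and $k_*:=q+2\ell^2$. We propose the rule
$$\lambda_k=2^{-\max\{0,\,k-q\}/\ell},\qquad 0\le k<k_*,\tag{2}$$
repeated with period $k_*$. It begins as OS-EM and then halves the parameter every $\ell$ cycles. The idea is to let each frequency meet a parameter suited to it.

By theorem 2, rule (2) gives $K_{1/2}\le C(m/N+\log^22N)$ in any order. With one view per subset in sequential order, this is $O(\log^2 m)$ cycles, whereas every constant parameter needs at least $c\,m^{1/3}$.

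## 5. Theoretical results

We assume that **(i)** $p\in C^2(B)$ and $\min_Bp>0$, **(ii)** the data are exact, **(iii)** the subsets are those of section 3.1, and **(iv)** $0<\lambda_k\le1$. By **(i)** the norms $\|\cdot\|$ and $\|\cdot\|_p$ are equivalent. We allow complex scalars in linear arguments, which does not change the norms of real operators.

Number the subiterations consecutively by $t$. Let $\mathcal N(t)$ and $\omega(t)$ be the subset and weight used in subiteration $t$, and put
$$Q_t:=\omega(t)\sum_{\theta\in\mathcal N(t)}E_\theta .$$
These operators are self-adjoint in $L^2(p)$, satisfy $0\le Q_t\le I$, and vanish on the orthogonal complement of $V$. For the linear iteration $h_t=(I-Q_t)h_{t-1}$, stopped at $h_{\rm end}$, define
$$d_t:=\langle Q_th_{t-1},h_{t-1}\rangle_p=\omega(t)\sum_{\theta\in\mathcal N(t)}\|E_\theta h_{t-1}\|_p^2 .$$
Since $Q_t^2\le Q_t$,
$$\sum_td_t\le\|h_0\|_p^2-\|h_{\rm end}\|_p^2.\tag{3}$$

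**Proposition 1** *The number $\rho_k$ is the $\|\cdot\|_p$ operator norm on $V$ of $(I-Q_{kN})\cdots(I-Q_1)$.*

PROOF: With $x=p(1+h)$, a step of (1) reads
$$h^+=(I-Q_t)h-\omega(t)\sum_{\theta\in\mathcal N(t)}E_\theta h\,\frac{h-E_\theta h}{1+E_\theta h}.$$
If $|h|\le\epsilon\le1/2$, then $|h^+|\le4\epsilon$ and the last term has norm at most $4\epsilon\|\Pi h\|_p$. Also, $\Pi$ commutes with $Q_t$. After a fixed number of steps, the nonlinear and linear values of $\Pi h$ therefore differ by $O(\epsilon)\|\Pi h_0\|_p$. Bounded functions are dense in $L^2(p)$, and the claim follows. □

We now recall the classical decomposition of [2], [8]. Let $\mathcal P_n$, $n\ge1$, be the space of polynomials of degree $n-1$ that are orthogonal in the unweighted product to those of lower degree. Let $\pi_n$ be the unweighted projection onto it. The functions $\varphi_{n\theta}(u)=U_{n-1}(u\cdot\theta)$, where $U_{n-1}$ is the Chebyshev polynomial of the second kind, form an orthonormal basis of $\mathcal R_\theta$. In the orthonormal Zernike basis $e_0,\dots,e_{n-1}$ of $\mathcal P_n$,
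$$\varphi_{n\theta}=n^{-1/2}\sum_{r=0}^{n-1}e^{i(n-1-2r)\theta}e_r.\tag{4}$$
Let $R$ be the rotation of the disc by $\pi/m$, acting on functions. It sends $\varphi_{n\theta}$ to $\varphi_{n,\theta+\pi/m}$, and $Re_r=e^{i(n-1-2r)\pi/m}e_r$.

By Jackson's theorem, $p$ can be approximated uniformly within $C(1+j)^{-2}$ by a polynomial of degree at most $j$. This is our only use of its smoothness.

**Proposition 2** *Let $S$ be a set of $a$ equally spaced directions. Put $V_S=\sum_{\theta\in S}\mathcal R_\theta$, $\kappa_n^a=\max\{1,a/n\}$ and $|w|_a^2=\sum_n\kappa_n^a\|\pi_nw\|^2$. Then $V_S$ is closed and is the orthogonal sum of the spaces $V_S\cap\mathcal P_n$, which have dimension $\min\{a,n\}$. Every $v\in V_S$ has an expansion*
$$\pi_nv=\sum_{\theta\in S}c_{n\theta}\varphi_{n\theta},\qquad \sum_{\theta\in S}|c_{n\theta}|^2\le\frac{2}{\kappa_n^a}\|\pi_nv\|^2.\tag{5}$$
*For all coefficients $c_\theta$ and all $w\in L^2$,*
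$$\Big\|\sum_{\theta\in S}c_\theta\varphi_{n\theta}\Big\|^2\le2\kappa^a_n\sum_{\theta\in S}|c_\theta|^2,\tag{6}$$
$$\sum_{\theta\in S}\|E_\theta w\|_p^2\le C|pw|_a^2,\qquad |pw|_a\le C|w|_a.\tag{7}$$

PROOF: Fix $\theta_0\in S$. By (4), the operator $\sum_{\theta\in S}\varphi_{n\theta}\varphi_{n\theta}^*$ has entries $(a/n)e^{-2i(r-r')\theta_0}$ when $a$ divides $r-r'$, and zero otherwise. Each nonempty residue class of $\{0,\dots,n-1\}$ modulo $a$ thus contributes one nonzero eigenvalue $a\nu/n$, where $\nu$ is the size of the class. These eigenvalues lie in $[\kappa_n^a/2,\,2\kappa_n^a]$. This proves (5), (6) and the assertions about $V_S$.

By duality, $\|E_\theta w\|_p^2\le C\sum_n|\langle pw,\varphi_{n\theta}\rangle|^2$, which gives the first inequality in (7). Polynomial approximation of $p$ gives
$$\|\pi_{n'}\,p\,\pi_n\|\le C(1+|n-n'|)^{-2},$$
while $\kappa^a_{n'}/\kappa^a_n\le1+|n-n'|$. The second inequality in (7) follows from Young's convolution inequality, because $\sum j^{-3/2}<\infty$. □

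The next result shows that no order gives more than an $N$-fold acceleration, up to a constant.

**Proposition 3** *In any order, $\rho_K\ge\prod_{k<K}(1-\omega_k)$.*

PROOF: Let $P_\theta$ be the unweighted projection onto $\mathcal R_\theta$, and let $\theta'\ne\theta$. By (4), $\langle\varphi_{n\theta},\varphi_{n\theta'}\rangle\to0$, so $P_{\theta'}P_\theta$ is compact. The phantom is a uniform limit of sums of products $f(u\cdot\theta')g(u\cdot\theta)$. Multiplication by $f$ commutes with $P_{\theta'}$, and multiplication by $g$ commutes with $P_\theta$. Hence $P_{\theta'}pP_\theta$ is compact, and $E_{\theta'}\varphi_{n\theta}\to0$ as $n\to\infty$. Cycle $k$ therefore sends $\varphi_{n\theta}$ to $(1-\omega_k)\varphi_{n\theta}+o(1)$. □

Our upper bounds use the following standard estimate of subspace correction theory, of which [14] gives an exact version.

**Proposition 4** *Consider a finite run of subiterations. Suppose that every $v\in V$ can be written as $v=\sum_tv_t$, with $v_t=\sum_{\theta\in\mathcal N(t)}v_{t\theta}$ and $v_{t\theta}\in\mathcal R_\theta$, so that*
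$$\sum_t\frac1{\omega(t)}\sum_{\theta\in\mathcal N(t)}\|v_{t\theta}\|_p^2+\sum_t\langle Q_tw_t,w_t\rangle_p\le M\|v\|_p^2,\qquad w_t:=\sum_{s>t}v_s.\tag{8}$$
*Then the product of the $I-Q_t$ has squared norm at most $1-1/(2M)$ on $V$.*

PROOF: Take $h_0=v$. Since $h_0=h_{t-1}+\sum_{s<t}Q_sh_{s-1}$,
$$\|v\|_p^2=\sum_t\langle h_{t-1},v_t\rangle_p+\sum_t\langle Q_th_{t-1},w_t\rangle_p .$$
By the Cauchy–Schwarz inequality and (8), the right side is at most $(2M\sum_td_t)^{1/2}\|v\|_p$. Now apply (3). □

**Proposition 5** *In any order, one cycle with weight $\omega$ has squared norm at most $1-c/(\omega^{-1}+\omega N)$ on $V$.*

PROOF: The part $\sum_{n\le q}\pi_nv$ lies in $V_S$ for every subset $S$. Expand it by (5) over the first subset visited. Expand the rest of $v$ by (5) over all $m$ views. The first sum in (8) is then at most $C\omega^{-1}\|v\|^2$.

Each $w_t$ has components only for $n>q$, and (5) and (6) with $a=m$ give $\|\pi_nw_t\|\le2\|\pi_nv\|$. Thus $|w_t|_q\le2\|v\|$. By (7) with $a=q$, we have $\langle Q_tw_t,w_t\rangle_p\le C\omega\|v\|^2$. So (8) holds with $M=C(\omega^{-1}+\omega N)$. □

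**Proposition 6** *In any order, one period of rule (2) has squared norm at most $1-c$ on $V$.*

PROOF: Taking the adjoint reverses the factors and preserves the norm. We may therefore run the parameters backwards. In this proof, $\mu_k=\lambda_{k_*-k}$ and $\omega_k=\mu_k/q$ for $k=1,\dots,k_*$. Put $\tau_k=N(\mu_1+\dots+\mu_k)$ and $\tau_0=0$. Then $\tau_{k_*}\ge m$, and
$$\ell N\mu_k\le2\max\{1,\tau_{k-1}\}.\tag{9}$$
Indeed, if $k\le\ell$ then $\mu_k\le2\mu_1\le N^{-2}$, and $\ell\le N$. If $k>\ell$, each of the preceding $\ell$ parameters is at least $\mu_k/2$.

Write $\kappa_n=\kappa_n^m$ and $n_*=\min\{n,m\}=m/\kappa_n$. Let $k(n)$ be the first $k$ with $\tau_k\ge n_*$. For $k\le k(n)$ define
$$\alpha_{kn}=N\mu_k/\tau_{k(n)},\qquad \gamma_{kn}=\omega_k\kappa_n=N\mu_k/n_*,$$
and let both be zero for larger $k$. By (9),
$$\sum_k\alpha_{kn}=1,\qquad\alpha_{kn}\le\gamma_{kn}\le2/\ell,\qquad\sum_k\gamma_{kn}\le3.\tag{10}$$

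Expand $v$ by (5) over all $m$ views. To view $\theta$ in cycle $k$ assign the piece $\sum_n\alpha_{kn}c_{n\theta}\varphi_{n\theta}$. The first sum in (8) is at most
$$C\sum_n\|\pi_nv\|^2\sum_{k\le k(n)}\alpha_{kn}^2/\gamma_{kn}\le C\|v\|^2 .$$

For $t$ in cycle $k$ write $w_t=y_k+z_t$. Here $y_k$ collects the pieces of later cycles, and $z_t$ collects the remaining pieces of cycle $k$. The component $\pi_ny_k$ is $\pi_nv$ times a number in $[0,1]$, and it vanishes unless $k<k(n)$. By (7) with $a=m$,
$$\sum_{t\in\text{cycle }k}\langle Q_ty_k,y_k\rangle_p\le C\sum_n\gamma_{kn}\|\pi_nv\|^2 .$$
By (10), the sum of this over $k$ is at most $C\|v\|^2$.

To treat $z_t$, number the positions in the cycle from $0$ to $N-1$ in binary. Classify the pairs $t<s$ by the highest digit in which they differ. There are fewer than $\ell$ classes. Each is a union of rectangles $J\times J'$, in which the sets $J$ are disjoint and the sets $J'$ are disjoint. For one rectangle, (7) and (6) give
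$$\sum_{t\in J}\sum_{\theta\in\mathcal N(t)}\Big\|E_\theta\sum_{s\in J'}v_s\Big\|_p^2\le C\sum_n\kappa_n^2\alpha_{kn}^2\sum_{s\in J'}\sum_{\theta\in\mathcal N(s)}|c_{n\theta}|^2 .$$
Add these bounds within each class, use (5), and combine the classes by Minkowski's inequality. This yields
$$\sum_{t\in\text{cycle }k}\langle Q_tz_t,z_t\rangle_p\le C\ell^2\sum_n\gamma_{kn}\alpha_{kn}^2\|\pi_nv\|^2\le C\sum_n\alpha_{kn}\|\pi_nv\|^2 .$$
The sum over $k$ is at most $C\|v\|^2$. Hence (8) holds with $M=C$. □

We come to the obstruction for the sequential order. An error that is invisible to one subset is almost invisible to the next, so it can turn with the subsets while losing little of its norm. A nonuniform phantom might push such an error to high frequencies, where it would be damped. Averaging over a large space of errors controls this effect.

**Proposition 7** *In sequential order, for every integer $D$ with $2q\le D\le m$,*
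$$1-\rho_K^2\le C\sum_{k<K}\Big(\min\Big\{\frac{D}{\lambda_kN},\frac{\lambda_kN}{D}\Big\}+\frac1D\Big).\tag{11}$$
*If $p$ is constant, the term $1/D$ may be omitted.*

PROOF: Let $\mathcal F=\bigoplus_{n\le D}\mathcal P_n$, which is contained in $V$. Let $F$ be the unweighted projection onto $\mathcal F$, and $F^\perp=I-F$. Put $\mathcal W_l=V_{\mathcal N_l}\cap\mathcal F$. Let $\mathcal G_l$ be the unweighted orthogonal complement of $\mathcal W_l$ in $\mathcal F$, and let $\mathcal H_l=p^{-1}\mathcal G_l$. By proposition 2,
$$\dim\mathcal W_l\le qD,\qquad\dim\mathcal H_l=\sum_{n\le D}\max\{0,n-q\}\ge D^2/8,$$
and $E_\theta$ vanishes on $\mathcal H_l$ for $\theta\in\mathcal N_l$. Moreover $R\mathcal G_{l-1}=\mathcal G_l$, and $\|I-R\|\le\pi D/m$ on $\mathcal F$.

*A comparison sequence.* Take $g_0=h_0\in\mathcal H_0$. Call cycle $k$ *moving* if $\lambda_kN>D$, and *resting* otherwise. In a resting cycle put $g_t=g_{t-1}$. In a moving cycle, at the step that uses $\mathcal N_l$, let $g_t$ be the $\langle\cdot,\cdot\rangle_p$-orthogonal projection of $g_{t-1}$ onto $\mathcal H_l$. Every cycle ends in $\mathcal H_0$, and $\|g_t\|_p$ never increases. Write
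$$\delta_t=g_{t-1}-g_t,\qquad\psi_t=F\delta_t,\qquad\eta_t=F^\perp\delta_t .$$

Consider a moving step. Then $Q_tg_t=0$. Since $p^{-1}R(pg_{t-1})\in\mathcal H_l$,
$$\|\delta_t\|\le C(D/m)\|h_0\|_p.\tag{12}$$
Because $\delta_t$ is orthogonal to $\mathcal G_l$ in the unweighted product, $\psi_t\in\mathcal W_l$. Because $p\delta_t\in\mathcal F$,
$$\eta_t=-(F^\perp pF^\perp)^{-1}F^\perp p\,\psi_t,\tag{13}$$
where the inverse is taken on the range of $F^\perp$ and has norm at most $1/\min p$.

On $\mathcal P_n$ with $n\le D$, polynomial approximation of $p$ gives $\|F^\perp p\|\le C(1+D-n)^{-2}$. Each space $\mathcal W_l\cap\mathcal P_n$ has dimension at most $q$. Hence the restriction of $F^\perp p$ to $\mathcal W_l$ has trace norm at most $Cq$.

*Comparison with the algorithm.* At every step,
$$\langle h_{t-1},g_{t-1}\rangle_p-\langle h_t,g_t\rangle_p=\langle Q_th_{t-1},g_t\rangle_p+\langle h_{t-1},\psi_t\rangle_p+\langle h_{t-1},\eta_t\rangle_p .$$
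Sum over $K$ cycles and put $L=\|h_0\|_p^2-\|h_{\rm end}\|_p^2$. The real part of the left side is at least $L/2$, since $\|g_{\rm end}\|_p\le\|h_0\|_p$.

The first term on the right is bounded by $d_t^{1/2}\langle Q_tg_t,g_t\rangle_p^{1/2}$. By (5), the second is bounded by $C(d_t/\omega(t))^{1/2}\|\psi_t\|$. Using (3) and absorbing $L/4$ into the left side, we obtain
$$L\le C\sum_t\Big(\langle Q_tg_t,g_t\rangle_p+\frac{\|\psi_t\|^2}{\omega(t)}\Big)+4\sum_t\operatorname{Re}\langle h_{t-1},\eta_t\rangle_p.\tag{14}$$

On the other hand $ph_0\in V$, and testing $h_0$ against $ph_0$ gives $\|\Pi h_0\|_p\ge c\|h_0\|_p$. Thus
$$L\ge c(1-\rho_K^2)\|h_0\|_p^2.\tag{15}$$

*Averaging.* All the vectors above depend linearly on $h_0$. Add (14) over an orthonormal basis of $\mathcal H_0$. There are three contributions.

1. In a moving step, the map $h_0\mapsto\psi_t$ has rank at most $qD$ and, by (12), norm at most $CD/m$. The $\psi_t$ terms of a moving cycle therefore add up to at most
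$$CN\omega_k^{-1}\,qD\,(D/m)^2=CD^3/(\lambda_kN).$$

2. By (12) and (13), the map $h_0\mapsto\eta_t$ has trace norm at most $CqD/m$, while $h_0\mapsto h_{t-1}$ is a contraction. The $\eta_t$ terms of a moving cycle add up to at most $CNqD/m=CD$. They vanish if $p$ is constant.

3. In a resting cycle, $g_t=g$ is fixed and only the first term of (14) is present. By (7) it totals at most $C\omega_k|pg|_m^2$. The map $h_0\mapsto\pi_n(pg)$ has norm at most $C$ and rank at most $n$, and it vanishes for $n>D$. The contribution is at most
$$C\omega_k\sum_{n\le D}(m/n)\,n=C\lambda_kND .$$

By (15), the sum of the left sides is at least $c(1-\rho_K^2)D^2$. Division by $D^2$ gives (11). □

We can now prove the main results.

**Theorem 1** *Assume* **(i)**–**(iv)** *and $\lambda_k\equiv\lambda$. In any order,*
$$\frac{m}{2\lambda N}\le K_{1/2}\le C\Big(\frac{m}{\lambda N}+\frac{\lambda N^2}{m}\Big).\tag{16}$$
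*In sequential order $K_{1/2}\ge c\sqrt{\lambda N}$, and consequently $K_{1/2}\ge c\,m^{1/3}$ for all $N$ and $\lambda$. If $p$ is constant, the upper bound in (16) is attained by the sequential order, up to a constant.*

PROOF: Proposition 3 gives $\rho_K\ge1-K\lambda/q$, which is the lower bound in (16). Proposition 5 gives the upper bound.

Consider the sequential order. If $\sqrt{\lambda N}\ge2q$, use (11) with $D=\lceil\sqrt{\lambda N}\rceil$ to get $3/4\le CK_{1/2}/\sqrt{\lambda N}$. Otherwise $K_{1/2}\ge q/2\ge\sqrt{\lambda N}/4$. Multiplying the square of this bound by the lower bound in (16) gives $K_{1/2}^3\ge cm$.

If $p$ is constant and $N\ge2$, take $D=2q$ in (11), without the term $1/D$. This gives $K_{1/2}\ge c\lambda N/q=c\lambda N^2/m$. For $N=1$ that bound is trivial. □

**Theorem 2** *Assume* **(i)**–**(iv)**. *With rule (2), in any order,*
$$K_{1/2}\le C\big(m/N+\log^22N\big).$$
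*In sequential order, every sequence of relaxation parameters has*
$$K_{1/2}\ge c\big(m/N+\log N\big).$$

PROOF: By proposition 6, a number of periods that depends only on $p$ halves the error. This proves the upper bound.

Proposition 3 gives $K_{1/2}\ge q/2$ for every sequence. Next, add (11) over $D=2^jq$ for $j=1,\dots,\lfloor\log_2N\rfloor$. For each $k$, the terms in parentheses are dominated by geometric series whose sum is bounded by an absolute constant. Hence $\frac34\lfloor\log_2N\rfloor\le CK_{1/2}$. □

For a constant parameter and the sequential order, let $\rho_\infty=\lim_k\rho_k^{1/k}$.

**Theorem 3** *Assume* **(ii)**–**(iv)** *and let $p$ be constant. For EM, $1-\rho_\infty=1/(2m-1)$. For the sequential order with fixed $\lambda$, if $q\to\infty$ and $N/q^2\to\tau\in(0,\infty)$, then*
$$q(1-\rho_\infty)\longrightarrow\min\Big\{\frac\lambda2,\ \frac{\pi^2}{2\lambda\tau}\Big\}.\tag{17}$$
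*For OS-EM this limit equals $1/2$, the value corresponding to an $N$-fold acceleration, exactly when $\tau\le\pi^2$. The boundary case is $N\sim(\pi m)^{2/3}$.*

PROOF: Now every $\mathcal P_n$ is invariant. By the proof of proposition 2, the nonzero eigenvalues of $m^{-1}\sum_\theta E_\theta$ are the numbers $\nu/n$, where $\nu$ is the size of a nonempty residue class modulo $m$. The least is $1/(2m-1)$, which settles EM.

*Reduction.* For fixed $m$ and $n\to\infty$, the vectors $\varphi_{n\theta}$ become orthonormal. The cycle operator on $V\cap\mathcal P_n$ thus tends to $(1-\lambda/q)I$. It follows that $\rho_\infty$ is the supremum of the spectral radii of these blocks.

Let $Q_0$ be the operator of $\mathcal N_0$. That of $\mathcal N_l$ is $R^lQ_0R^{-l}$, so a cycle equals $R^N[(I-Q_0)R^{-1}]^N$. Restrict it to a residue class $r=r_0+jq$, $0\le j<\nu$, for which $(\nu-1)q<n<(\nu+1)q$. There the cycle equals $G^N$, where
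$$G=\Big(I-\frac\lambda n\mathbf 1\mathbf 1^T\Big)\operatorname{diag}(\zeta^j),\qquad\zeta=e^{2\pi i/N}.$$
The space $V$ corresponds to the vectors that are $N$-periodic in $j$.

By proposition 5, the eigenvalues $z$ of $G$ on that space have $|z|<1$. Solving the eigenvalue equation shows that they are exactly the solutions in the open unit disc of
$$\sum_{j<\nu}\xi_j=\beta,\qquad\xi_j:=\frac1{1-z\zeta^{-j}},\qquad\beta:=\frac n\lambda.\tag{18}$$
Taking real parts gives
$$(1-|z|^2)\sum_{j<\nu}|\xi_j|^2=2\beta-\nu.\tag{19}$$

*Upper bound for the eigenvalues.* If $\nu=1$, then $|z|^N\le e^{-\lambda N/(2q)}\to0$. Let $\nu\ge2$, so that $\nu\le2\beta/q=o(\beta)$. All the $o(\cdot)$ terms below are uniform in $n$ and in the class.

Order the distinct numbers $\zeta^j$ by their angular distance from $z$, and call the corresponding values $\xi_{(0)},\xi_{(1)},\dots$. The $i$-th is at angular distance at least $\pi i/N$. Hence
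$$|\xi_{(i)}|\le\frac{1}{\sin\min\{\pi i/N,\pi/2\}}\le\frac N{\pi i}+1,\qquad i\ge1.\tag{20}$$

Suppose first that $\nu\le N$. Let $H_j$ be the harmonic numbers and $W=\sum_{j<\nu}H_j/j$. Then
$$H_{\nu-1}^2+\sum_{1\le i<\nu}i^{-2}=2W,\qquad W\le\min\{\nu-1,\,H_{\nu-1}^2\}.$$
By (18) and (20), $|\xi_{(0)}|\le\beta+\nu+NH_{\nu-1}/\pi$. Minkowski's inequality gives
$$\Big(\sum_j|\xi_j|^2\Big)^{1/2}\le\beta+2\nu+\frac N\pi\sqrt{2W}.$$
With (19) and the bounds on $n$, this becomes
$$\big[qN(1-|z|^2)\big]^{-1/2}\le(1+o(1))\left[\sqrt{\frac{\nu+1}{2\lambda N}}+\frac1\pi\sqrt{\frac{\lambda\tau W}{\nu-1}}\right].$$
The first term in brackets is $o(1)$ when $\nu\le\sqrt N$, and the second is $o(1)$ when $\nu>\sqrt N$. Therefore
$$qN(1-|z|^2)\ge\min\{2\lambda,\ \pi^2/(\lambda\tau)\}-o(1).$$

Suppose next that $\nu>N$, and let $a=\lfloor\nu/N\rfloor$. Each root of unity occurs between $a$ and $2a$ times. By (20), $Y:=\sum_{i\ge1}|\xi_{(i)}|=O(N\log N)$, so $aY/\beta=O(q^{-1}\log N)=o(1)$. Then (18) gives
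$$\sum_j|\xi_j|^2\le\frac{(\beta+2aY)^2}{a}+2aY^2=(1+o(1))\frac{\beta^2}a .$$
Since $\beta\le2am/\lambda$, (19) yields $qN(1-|z|^2)\ge\lambda-o(1)$.

Finally $|z|^N\le\exp(-N(1-|z|^2)/2)$. So the lower limit of $q(1-\rho_\infty)$ is at least the right side of (17).

*Two eigenvalues that attain the bound.* Take $n=q+1$ and the class with $\nu=2$. Put $w=2\lambda/n$ and $\sigma=1-\cos(\pi/N)$. The eigenvalues of $G$ are $e^{i\pi/N}(1-\epsilon)$, where
$$\epsilon^2-w\epsilon+(2-w)\sigma(1-\epsilon)=0.$$
Since $\sigma/w^2\to0$, there is a real root $\epsilon\sim2\sigma/w$. For this root, $q(1-|z|^N)\to\pi^2/(2\lambda\tau)$.

Now take $n=2m-1$ and the class with $\nu=2N-1$. With $y=z\zeta$, equation (18) reads
$$\frac{2N}{1-y^N}-\frac1{1-y}=\beta .$$
The left side is $2N-1<\beta$ at $y=0$ and tends to infinity as $y\uparrow1$, so there is a root in $(0,1)$. From $1/(1-y)\ge Ny^N/(1-y^N)$ we get $1-y^N\le N/(\beta-N)$. Thus $q(1-|z|^N)\le\lambda/2+o(1)$, and (17) follows. □

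## 6. Conclusion

In the model studied here, OS-EM with equally spaced subsets achieves its full acceleration in every order precisely when $N$ is at most of order $m^{2/3}$. Beyond that, the sequential order meets a barrier that no constant relaxation parameter overcomes. Rule (2) overcomes it in any order, and it is optimal up to a constant whenever each subset has at least $\log^22N$ views. This gives a reason, independent of noise, for the practice in [4] of decreasing the relaxation parameter more strongly when there are more subsets.

The results are local and worst-case. The limit $\epsilon\to0$ is taken with the number of views and cycles fixed, the image and the views are not binned, and the phantom is smooth and strictly positive. Since rule (2) is periodic, it does not replace the vanishing parameters that are used for noisy data.

Two gaps remain. For nonuniform phantoms and $N\gg m^{2/3}$, we only locate the halving time of sequential OS-EM between multiples of $\sqrt N$ and $N^2/m$. With very few views per subset, the bounds of theorem 2 differ by a factor of $\log N$.

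## References

[1] J. Browne and A. R. De Pierro. A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography. *IEEE Trans. Med. Imag.*, 15:687–699, 1996.

[2] C. Hamaker and D. C. Solmon. The angles between the null spaces of X rays. *J. Math. Anal. Appl.*, 62:1–23, 1978.

[3] P. C. Hansen and M. E. Hochstenbach. On spectral properties and fast initial convergence of the Kaczmarz method. arXiv:2601.07498, 2026.

[4] E. S. Helou Neto and A. R. De Pierro. On the effect of relaxation in the convergence and quality of statistical image reconstruction for emission tomography using block-iterative algorithms. In *Proc. SIBGRAPI*, 2005.

[5] E. S. Helou Neto and A. R. De Pierro. Convergence results for scaled gradient algorithms in positron emission tomography. *Inverse Problems*, 21:1905–1914, 2005.

[6] G. T. Herman and L. B. Meyer. Algebraic reconstruction techniques can be made computationally efficient. *IEEE Trans. Med. Imag.*, 12:600–609, 1993.

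[7] H. M. Hudson and R. S. Larkin. Accelerated image reconstruction using ordered subsets of projection data. *IEEE Trans. Med. Imag.*, 13:601–609, 1994.

[8] B. F. Logan and L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.*, 42:645–659, 1975.

[9] F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, Philadelphia, 2001.

[10] H. Nien and J. A. Fessler. Fast X-ray CT image reconstruction using the linearized augmented Lagrangian method with ordered subsets. arXiv:1402.4381, 2014.

[11] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[12] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 135:1207–1220, 2017.

[13] D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. Soc. Indust. Appl. Math.*, 3:28–41, 1955.

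[14] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 15:573–597, 2002.

[15] R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.
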